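\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Fone}{\texorpdfstring{\ensuremath{F_1}}{F1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\affdim}{affdim}
\DeclareMathOperator{\CCdim}{CCdim}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\pred}{pred}

\title{Convex Calibration Dimension Lower Bounds\\
for the Multi-Label \Fone{} Loss by Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
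\maketitle

\begin{abstract}
The \Fone{} loss on $s$ labels has $2^s$ possible predictions but admits convex
calibrated surrogates in about $s^2$ dimensions.  \citet{zhang2026f1} computed
the rank of its loss matrix and proved that every such surrogate needs at least
$(s-\lfloor s/3\rfloor)(\lceil\sqrt{s\lfloor s/3\rfloor}\rceil-1)$ dimensions.
We give short proofs of both results at full strength.  For the lower bound we
keep Zhang's family of tied predictions, but replace the decomposition of their
loss columns, which occupies most of the original proof, by one Lagrange
interpolation.  A direct duality argument replaces the feasible-subspace theorem
and the computation needed to apply it.

The interpolation lemma also closes the constant-factor gap left open in that
work.  A second application of it shows that the convex calibration dimension is
$s^2-O(s^{4/3})$.
\end{abstract}

\noindent\textbf{Keywords:} multi-label classification $\cdot$ \Fone{} loss
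$\cdot$ convex calibration dimension $\cdot$ polynomial interpolation

\section{Introduction}

A multi-label classifier selects some of $s$ available labels, and the
instance-wise \Fone{} score measures how well that selection matches the true
one.  Training usually proceeds through a convex surrogate.  The least number of
real outputs with which such a surrogate can be calibrated is the convex
calibration dimension $\CCdim(L^{F_1})$ \citep{ramaswamy2016ccdim}.  The
constructions of \citet{nowak2019sharp} and \citet{zhang2020convex} show that
$s^2+1$ outputs are enough.

\citet{zhang2026f1} lowered this to $s^2-s+1$ and, as the main result, proved a
lower bound of $\frac{2}{3\sqrt3}s^2-O(s)$.  That proof makes all supersets of a
core label set Bayes optimal at once.  It then determines the affine hull of
their loss columns by encoding the columns as coefficient matrices and splitting
their differences into label-swap and cardinality-change subspaces.  Lastly, it
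computes a feasible subspace in order to invoke a general theorem.  We consider
two questions:
\begin{enumerate}
  \item Can the same bound be obtained without these computations?
  \item What is the true coefficient of $s^2$?
\end{enumerate}

Both are settled by looking at the rows of the score matrix.  A signed
combination of the rows of size at most $h$ can give each label its own price,
and score a prediction by the total price of its labels.  Up to a common
denominator, each price is an arbitrary polynomial of degree less than $h$ in
the size of the prediction.  Give the core labels price zero, and interpolate
the prices of the other $n$ labels at $h$ sizes.  This exhibits $hn$ free
parameters, which is the required count.

\paragraph{Contributions.}
We give a simpler proof that, for all $s\ge3$,
\[
  \CCdim(L^{F_1})\ge
  \bigl(s-\lfloor s/3\rfloor\bigr)
  \Bigl(\Bigl\lceil\sqrt{s\lfloor s/3\rfloor}\Bigr\rceil-1\Bigr).
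\]
It starts from the definition of calibration, and the only result it quotes is
Fenchel duality for a finite sum.  We also shorten the rank calculation.
Finally, in an addition that the preceding proofs do not need, we show
\[
  s^2-O(s^{4/3})\le\CCdim(L^{F_1})\le s^2-s+1.
\]
To our knowledge this last lower bound is new.

\section{Setup and background}

Outcomes $A$ and reports $B$ range over the $N=2^s$ members of $\cY=2^{[s]}$,
where $[s]=\{1,\ldots,s\}$.  We use $\chi_A$ for incidence vectors, $\one$ for
all-ones vectors, and
\[
  \cU_h=\{A\in\cY:1\le|A|\le h\}.
\]
The score matrix has entries $F(A,B)=2|A\cap B|/(|A|+|B|)$, with
$F(\varnothing,\varnothing)=1$.  The loss matrix is $L=L^{F_1}=J-F$, where
$J=\one\one^\top$.  The vector $F_{\cU,B}$ is column $B$ restricted to the rows
in $\cU$.  We write $\affdim$ for the dimension of the affine hull of a family
of vectors, or of the columns of a matrix.

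To signed weights $\sigma\in\R^{\cY}$ we attach the score function
$S_\sigma(B)=\sum_A\sigma_AF(A,B)$ and the \emph{layer marginals}
$x_m=\sum_{|A|=m}\sigma_A\chi_A\in\R^s$.  Since
$|A\cap B|=\langle\chi_A,\chi_B\rangle$,
\begin{equation}\label{eq:layers}
  S_\sigma(B)=\sigma_\varnothing F(\varnothing,B)
  +\sum_{m=1}^s\frac{2\langle x_m,\chi_B\rangle}{m+|B|}.
\end{equation}

For a distribution $p$ on $\cY$, the Bayes-optimal reports form the set
$\opt(p)=\arg\max_B S_p(B)$.  A $d$-dimensional convex surrogate consists of a
nonempty convex set $\mathcal C\subseteq\R^d$, a coordinatewise convex map
$\psi:\mathcal C\to\R_+^{\cY}$, and a link $\pred:\mathcal C\to\cY$.  It is
\emph{calibrated} when every distribution $p$ satisfies
\begin{equation}\label{eq:calibration}
  \inf_{u\in\mathcal C:\ \pred(u)\notin\opt(p)}p^\top\psi(u)
  >\inf_{u\in\mathcal C}p^\top\psi(u),
\end{equation}
and $\CCdim(L)$ is the least dimension of a calibrated convex surrogate.
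Positive rescaling of $p$ changes neither $\opt(p)$ nor
\eqref{eq:calibration}.  We therefore allow $p$ to be any nonzero nonnegative
vector.

Two published results are used.  The upper bound relies on
\begin{equation}\label{eq:upper}
  \CCdim(L)\le\affdim(L)
\end{equation}
\citep[Theorem~12]{ramaswamy2016ccdim}.  The lower bounds rely on the following
form of Fenchel duality.
\begin{quote}
If $f_1,\ldots,f_k$ are real-valued, nonnegative and convex on a nonempty convex
set $\mathcal C\subseteq\R^d$, then there are affine functions $a_i$ on $\R^d$,
with $a_i\le f_i$ on $\mathcal C$, whose sum is the constant
$\inf_{\mathcal C}\sum_if_i$.
\end{quote}
Indeed, extend each $f_i$ by $+\infty$ outside $\mathcal C$.  The domains have a
common relative interior point, so \citet[Theorem~16.4]{rockafellar1970} gives
vectors $w_i$ with $\sum_iw_i=0$ and $\sum_if_i^*(w_i)=(\sum_if_i)^*(0)$.  Take
$a_i(u)=\langle w_i,u\rangle-f_i^*(w_i)$.

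\section{Related work}

\paragraph{Bayes-optimal prediction and quadratic surrogates.}
Formula \eqref{eq:layers} underlies the exact \Fone{} maximizer of
\citet{dembczynski2011exact}; see also \citet{waegeman2014bayes}.
\citet{nowak2019sharp} and \citet{zhang2020convex} turned this structure into
calibrated surrogates.  Those works pass from layer marginals to scores.  We go
in the opposite direction, choosing the scores and solving for the marginals.

\paragraph{Rank and lower bounds for set-similarity losses.}
The closest work is \citet{zhang2026f1}, to which the statements of
Theorems~\ref{thm:rank} and~\ref{thm:main}, Corollary~\ref{cor:upper} and
Remark~\ref{rem:empty} are due.  We take from it the elementary
Lemma~\ref{lem:span}, the use of an integral representation of $1/(m+k)$, and
the core-set marginals in Lemma~\ref{lem:core}, all of which are proved again
here.  We realize those marginals by the standard device of exponential
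tilting, where the original uses the relative interior of a hypersimplex.
\citet{zhang2026jaccard} subsequently used a core label to prove an exponential
lower bound for the Jaccard loss.

\paragraph{General lower bounds on prediction dimension.}
Lemma~\ref{lem:ties} is a restatement of the feasible-subspace bound of
\citet[Theorem~16]{ramaswamy2016ccdim}.  The idea of varying a distribution
subject to $d$ linear constraints comes from their proof.
\citet{finocchiaro2021lower} isolated this idea as the method of $d$-flats and
obtained a short proof for surrogates that attain their minima.  We follow the
same plan with affine minorants in place of subgradients, so attainment is not
needed.

\section{Exact rank from a common kernel}

One fact about incidence vectors serves throughout the paper.

\begin{lemma}[Spanning by one layer]\label{lem:span}
If $X$ is finite and $1\le m<|X|$, the incidence vectors of the $m$-subsets of
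$X$ span $\R^X$.
\end{lemma}

\noindent See Appendix~\ref{app:span} for the proof.

\begin{theorem}[Ranks and affine dimension]\label{thm:rank}
For all $s\ge1$,
\[
  \rank(F)=\rank(L-J)=\rank(L)=s^2-s+2,
  \qquad \affdim(L)=s^2-s+1.
\]
\end{theorem}

\noindent\emph{Proof sketch.}
A sum-of-squares identity shows that $F$ and $L$ have the same kernel: the
weights for which $\sigma_\varnothing$ and all layer marginals vanish.
Lemma~\ref{lem:span} gives its codimension.  Appendix~\ref{app:rank} has the
details.

\medskip\noindent
Inequality \eqref{eq:upper} now yields the following.

\begin{corollary}[Upper bound]\label{cor:upper}
$\CCdim(L)\le s^2-s+1$ for all $s\ge1$.
\end{corollary}

\begin{remark}[The other empty-set convention]\label{rem:empty}
Setting $F(\varnothing,\varnothing)=0$ lowers $\rank(F)$ and $\rank(L-J)$ by one
and preserves $\rank(L)$ and $\affdim(L)$; see Appendix~\ref{app:empty}.
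\end{remark}

\section{The quadratic lower bound by interpolation}\label{sec:lower}

The first lemma reduces the problem to finding many independent ties.  It uses
nothing specific to \Fone{}.

\begin{lemma}[Ties force dimension]\label{lem:ties}
If $p\ge0$ has support $\cU\ne\varnothing$, then
\[
  \CCdim(L)\ge\affdim\{F_{\cU,B}:B\in\opt(p)\}.
\]
\end{lemma}

The next two lemmas count ties.  Put $D_h(k)=(k+1)(k+2)\cdots(k+h)$.

\begin{lemma}[Polynomial prices]\label{lem:prices}
Let $1\le h<s$, and let $P_1,\ldots,P_s$ be real polynomials of degree less than
$h$.  There are signed weights $\sigma$, vanishing outside $\cU_h$, such that
\[
  S_\sigma(B)=\sum_{j\in B}\frac{P_j(|B|)}{D_h(|B|)}
  \qquad\text{for all }B\in\cY.
\]
\end{lemma}

\begin{lemma}[Counting ties]\label{lem:count}
Let $O\subseteq[s]$ have $n$ elements, let $1\le h<n$, and let
$T_0,\ldots,T_h\subseteq[s]\setminus O$ have a common size.  Suppose that
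$p\ge0$ is positive on $\cU_h$, and that $T_{|C|}\cup C\in\opt(p)$ for every
$C\subseteq O$ with $|C|\le h$.  Then $\CCdim(L)\ge hn$.
\end{lemma}

In this section all the sets $T_c$ equal one core set $T$, and the ties come
from the following witness.

\begin{lemma}[Core witness]\label{lem:core}
Let $T\subseteq[s]$ have size $t$, where $1\le t<s$, and let $1\le h<\sqrt{st}$.
Some $p\ge0$ with support $\cU_h$ satisfies $\opt(p)=\{B:T\subseteq B\}$.
\end{lemma}

\begin{theorem}[Quadratic lower bound]\label{thm:main}
For $s\ge3$, put $t=\lfloor s/3\rfloor$, $n=s-t$ and
$h=\lceil\sqrt{st}\rceil-1$.  Then
\[
  \CCdim(L)\ge hn=\frac{2}{3\sqrt3}s^2-O(s),
\]
and $hn\ge2s^2/9$ when $s\ge12$.  In particular, $\CCdim(L)=\Theta(s^2)$.
\end{theorem}

\noindent\emph{Proof sketch.}
Apply Lemma~\ref{lem:count} to the witness of Lemma~\ref{lem:core}, with
$O=[s]\setminus T$.  Appendix~\ref{app:lower} proves the four lemmas and the
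theorem in full.

\begin{remark}[Where the saving comes from]
In the original proof, changing the size of a report also changes the
contribution of its core labels.  Cardinality changes are therefore analyzed
separately from label swaps.  Pricing the core at zero removes that
contribution, so one interpolation counts both kinds of direction.  No
description of the whole affine hull is required.
\end{remark}

\section{An asymptotically tight lower bound}

The core witness uses only outcomes of size below $\sqrt{st}$, and this is what
limits the constant in Theorem~\ref{thm:main}.  Polynomial prices let us add all
the larger outcomes while retaining enough ties.

\begin{theorem}[The leading constant is one]\label{thm:tight}
Let $t,r$ be positive integers with $(2r+1)^2<st$ and
$n:=s-t-\lceil s/r\rceil\ge2$.  Then $\CCdim(L)\ge n(n-1)$.  Consequently,
\[
  \CCdim(L)=s^2-O(s^{4/3}).
\]
\end{theorem}

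\noindent\emph{Proof sketch.}
Under uniform weights, the score of a report depends only on its size.  Reserve
$\lceil s/r\rceil$ labels as \emph{tags}, each responsible for at most $r$
sizes.  Price each tag so that it lifts the score to a common maximum at its own
sizes and gives no benefit at any other size.  Adding a large multiple of the
core witness makes the weights positive, and Lemma~\ref{lem:count} then applies
with $h=n-1$.  Appendix~\ref{app:tight} carries this out.

\medskip\noindent
Neither witness gives weight to the empty outcome, so both lower bounds also
hold when $F(\varnothing,\varnothing)=0$.

\section{Conclusion}

The quadratic lower bound for \Fone{} amounts to the freedom to prescribe $h$
values of each of $n$ polynomials.  The same freedom shows that no calibrated
convex surrogate saves a constant fraction of the $s^2$ coordinates as $s$
grows.  The exact value of $\CCdim(L^{F_1})$ remains undetermined; in
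particular, we do not know whether it is $s^2-O(s)$.

\appendix

\section{Proofs for the rank results}

\subsection{Proof of Lemma~\ref{lem:span}}\label{app:span}

\begin{proof}
For distinct $i,j\in X$, some $m$-subset contains $i$ and omits $j$.  Exchanging
$i$ for $j$ shows that $\chi_{\{i\}}-\chi_{\{j\}}$ lies in the span.  The span
thus contains the hyperplane of vectors with coordinate sum zero, and it also
contains a vector with coordinate sum $m\ne0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rank}}\label{app:rank}

\begin{proof}
Let $Z$ be the space of weights $\sigma$ with $\sigma_\varnothing=0$ and
$x_1=\cdots=x_s=0$.  By Lemma~\ref{lem:span}, each layer $1,\ldots,s-1$ imposes
$s$ independent conditions.  Layers $0$ and $s$ impose one each, so $Z$ has
codimension $s^2-s+2$.  If $\sigma\in Z$, then $F\sigma=S_\sigma=0$ by
\eqref{eq:layers}, and
$\one^\top\sigma=\sigma_\varnothing+\sum_m\one^\top x_m/m=0$.  Hence $L\sigma=0$
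as well.

Conversely, \eqref{eq:layers} gives, for every $\sigma$,
\begin{equation}\label{eq:squares}
  \sigma^\top F\sigma
  =\sigma_\varnothing^2+\sum_{m,k=1}^s\frac{2\langle x_m,x_k\rangle}{m+k}
  =\sigma_\varnothing^2
   +2\int_0^1\Bigl\|\sum_{m=1}^s\tau^{m-1/2}x_m\Bigr\|^2d\tau,
\end{equation}
and the integral is zero only if every $x_m$ is zero.  So $F\sigma=0$ implies
$\sigma\in Z$.  If $L\sigma=0$, then $F\sigma$ is the constant vector with value
$\one^\top\sigma$, and its empty-set coordinate shows that this value is
$\sigma_\varnothing$.  Thus $\sigma^\top F\sigma=\sigma_\varnothing^2$, and every
$x_m$ is zero.  Any nonempty coordinate of $F\sigma$ now gives
$\sigma_\varnothing=0$.

Therefore $\ker F=\ker L=Z$, which gives the three ranks because $L-J=-F$.  The
differences of the columns of $L$ span $L(\one^\perp)$.  Since
$Z\subseteq\one^\perp$, this space has dimension $N-1-\dim Z=s^2-s+1$.
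\end{proof}

\subsection{Verification of Remark~\ref{rem:empty}}\label{app:empty}

\begin{proof}
The terms in $\sigma_\varnothing$ disappear from \eqref{eq:layers} and
\eqref{eq:squares}, so $\ker F$ is defined by $x_1=\cdots=x_s=0$ alone.  If
$L\sigma=0$, the empty-set row gives $\one^\top\sigma=0$.  Then $F\sigma=0$, all
$x_m$ vanish, and $\sigma_\varnothing=\one^\top\sigma=0$.  Thus $\ker L$ is
still $Z$.
\end{proof}

\section{Proof of the quadratic lower bound}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:ties}}

\begin{proof}
Take a calibrated convex surrogate of dimension $d$, and restrict all
outcome-indexed vectors to $\cU$.  Apply Fenchel duality to the functions
$p_A\psi_A$, $A\in\cU$, and divide the resulting affine minorants by $p_A$.
This gives $W\in\R^{\cU\times d}$ and $b\in\R^{\cU}$ such that, on $\mathcal C$,
\[
  \psi(u)=Wu+b+\rho(u),\qquad
  \rho(u)\ge0,\qquad p^\top W=0,\qquad \inf_u p^\top\rho(u)=0.
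\]
Because $p$ is positive on $\cU$, some sequence $(u_i)$ has $\rho(u_i)\to0$.
Passing to a subsequence, we may assume that $\pred(u_i)$ is a fixed report
$B_0$.

If $q\in\R_+^{\cU}$ is nonzero and $q^\top W=0$, then
$q^\top\psi=q^\top b+q^\top\rho$, so $(u_i)$ is a minimizing sequence for
$q^\top\psi$.  By \eqref{eq:calibration}, $B_0\in\opt(q)$.  This applies to
$q=p$, and to $q=p\pm\varepsilon v$ whenever $v^\top W=0$ and $\varepsilon>0$ is
small.  Hence, for every $B\in\opt(p)$,
\[
  0\le(p\pm\varepsilon v)^\top(F_{\cU,B_0}-F_{\cU,B})
  =\pm\varepsilon\,v^\top(F_{\cU,B_0}-F_{\cU,B}).
\]
All these differences are therefore orthogonal to $\ker W^\top$.  They lie in
the column space of $W$, whose dimension is at most $d$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:prices}}

\begin{proof}
Since $\deg P_j<h$, partial fractions give vectors $x_1,\ldots,x_h\in\R^s$ with
\[
  \frac{P_j(k)}{D_h(k)}=\sum_{m=1}^h\frac{2(x_m)_j}{m+k}
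  \qquad(j\in[s]).
\]
By Lemma~\ref{lem:span}, these vectors are the layer marginals of some signed
weights on $\cU_h$.  Substitute them into \eqref{eq:layers}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:count}}

\begin{proof}
By Lemma~\ref{lem:ties}, $\CCdim(L)$ is at least the rank of the matrix
\[
  M_{A,C}=F(A,T_{|C|}\cup C)-F(A,T_0),
  \qquad A\in\cU_h,\quad C\subseteq O,\quad 1\le|C|\le h.
\]
Let $t$ be the common size of the sets $T_c$, and take any
$z_1,\ldots,z_h\in\R^O$.  For $j\notin O$, set $P_j=0$.  For $j\in O$, Lagrange
interpolation gives $P_j$ of degree less than $h$ with
\[
  P_j(t+c)=D_h(t+c)\,(z_c)_j\qquad(c=1,\ldots,h).
\]
The weights from Lemma~\ref{lem:prices} satisfy $S_\sigma(T_0)=0$ and
$S_\sigma(T_{|C|}\cup C)=\langle z_{|C|},\chi_C\rangle$.  Thus the row space of
$M$ contains the vector $(\langle z_{|C|},\chi_C\rangle)_C$.  This vector depends
linearly on $(z_1,\ldots,z_h)\in\R^{hn}$, and injectively by
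Lemma~\ref{lem:span}, since $h<n$.  So $\rank(M)\ge hn$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:core}}

\begin{proof}
Fix $m\in[h]$.  For $\lambda\ge1$, let $\pi_m$ be the distribution on the
$m$-subsets of $[s]$ proportional to $\lambda^{|A\cap T|}$.  By symmetry, labels
in $T$ have a common inclusion probability $\alpha>0$, and the other labels have
a common inclusion probability $\beta>0$.  The ratio $\beta/\alpha$ is
continuous in $\lambda$ and equals $1$ at $\lambda=1$.  As $\lambda\to\infty$,
the distribution concentrates on sets with $|A\cap T|=\min(m,t)$, so
\[
  \frac\beta\alpha\longrightarrow\frac{\max(m-t,0)}{s-t}<\frac{t}{m+t},
\]
where the inequality follows from $m^2<st$.  We can therefore choose $\lambda$
so that $\alpha=(1+m/t)\beta$.  By \eqref{eq:layers},
\[
  S_{\pi_m}(B)=2\beta\,\frac{|B|+m\,|B\cap T|/t}{|B|+m}\le2\beta,
\]
with equality exactly when $T\subseteq B$.  Take $p=\pi_1+\cdots+\pi_h$.
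\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
We have $1\le h<\sqrt{st}\le s/\sqrt3<2s/3\le n$.  Fix $T$ of size $t$ and take
$p$ from Lemma~\ref{lem:core}.  Lemma~\ref{lem:count}, with $O=[s]\setminus T$
and every $T_c=T$, gives $\CCdim(L)\ge hn$.

The asymptotic formula follows from $n=2s/3+O(1)$ and $h=s/\sqrt3+O(1)$.  For
$s\ge12$, the inequality $t\ge s/4$ gives $h\ge s/2-1\ge s/3$, and so
$hn\ge2s^2/9$.  Corollary~\ref{cor:upper} supplies the quadratic upper bound.
\end{proof}

\section{Proof of the asymptotically tight bound}\label{app:tight}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Partition the labels into a core $T$ of size $t$, a set $G$ of
$\lceil s/r\rceil$ tags, and a set $O$ of size $n$.  Partition the report sizes
$1,\ldots,s$ into nonempty blocks $K_j$, $j\in G$, with $|K_j|\le r$.  Let $j(k)$
be the tag whose block contains $k$.  Put $\ell=2r+1$, so that
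$\ell<\sqrt{st}<s$.

\paragraph{Step 1: Equalize the report sizes.}
Let $w$ give weight one to each nonempty outcome and weight zero to
$\varnothing$.  By symmetry, $S_w(B)=\phi(|B|)$ for a function $\phi\le N$.  For
$j\in G$, let $Q_j$ be a polynomial of degree less than $r$ that agrees with
$D_\ell(k)(N-\phi(k))$ on $K_j$, and set
\[
  P_j(k)=Q_j(k)-\Lambda\prod_{a\in K_j}(k-a)^2,
\]
with $\Lambda$ so large that $P_j\le0$ on $[s]\setminus K_j$.  (The squared
product is the device familiar from the neighborliness of cyclic polytopes;
see \citealp{gale1963}.)  Set $P_j=0$ for $j\notin G$.  All degrees are less
than $\ell$, so Lemma~\ref{lem:prices} gives signed weights $\sigma$ on
$\cU_\ell$ such that, for $|B|=k\ge1$,
\[
  S_{w+\sigma}(B)=\phi(k)+\sum_{j\in B\cap G}\frac{P_j(k)}{D_\ell(k)}.
\]
The tag $j(k)$, if present, contributes $N-\phi(k)\ge0$, and every other tag
contributes at most zero.  The empty report scores zero.  Hence
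$S_{w+\sigma}\le N$ everywhere, with equality at every nonempty $B$ satisfying
$B\cap G=\{j(|B|)\}$.

\paragraph{Step 2: Make the weights positive.}
Let $p$ be the witness of Lemma~\ref{lem:core} with core $T$ and support
$\cU_\ell$.  Since $\sigma$ vanishes outside that support, the vector
$q=w+\sigma+\kappa p$ is positive on every nonempty outcome once $\kappa>0$ is
large enough, and $q_\varnothing=0$.  A report $B\supseteq T$ with
$B\cap G=\{j(|B|)\}$ maximizes both $S_{w+\sigma}$ and $S_p$.  It therefore
belongs to $\opt(q)$.

\paragraph{Step 3: Count the ties.}
For $0\le c\le n-1$, put $T_c=T\cup\{j(t+1+c)\}$.  By Step~2,
$T_{|C|}\cup C\in\opt(q)$ for all $C\subseteq O$ with $|C|\le n-1$.
Lemma~\ref{lem:count} with $h=n-1$ gives $\CCdim(L)\ge n(n-1)$.

Finally, take $t=\lceil s^{1/3}\rceil$ and $r=\lfloor s^{2/3}/3\rfloor$.  For
large $s$ we have $2r+1<s^{2/3}\le\sqrt{st}$ and $n=s-O(s^{1/3})$.  Thus
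$\CCdim(L)\ge s^2-O(s^{4/3})$, and Corollary~\ref{cor:upper} completes the proof.
\end{proof}

\end{document}
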